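# Exact Bayes optimality and admissibility of stacking weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking is usually justified by arguing that its weights are asymptotically Bayes. We ask when they are exactly Bayes, and when no other way of weighting the same predictors has uniformly smaller risk. For least squares predictors with constant, equal leverages, the answer depends on the number $m$ to which the weights must sum. For $0\le m<1$ leave-one-out stacking is a proper Bayes rule at every sample size, and for $m>1$ it is inadmissible.

At $m=1$ there is a Stein phenomenon, even when only one weight is free. We find every model list for which stacking is admissible. Two models qualify exactly when each has at most two dimensions outside their intersection. Three simple regressions on linearly independent variables qualify exactly when the variables are orthogonal. For the Mallows form of stacking the classification covers every design and every $m$.

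## 1. Introduction

Let $M_1,\dots,M_J$, $J\ge2$, be distinct linear models for a response $y\in\mathbb R^n$, with dimensions $d_j$ and projection matrices $P_j$. Stacking (Wolpert, 1992; Breiman, 1996) predicts with $\delta(y)=\sum_j\hat w_jP_jy$, where $\hat w$ minimizes

$$
CV(w)=\sum_{i=1}^n\Big(y_i-\sum_{j=1}^Jw_j\hat y_{j,-i}\Big)^2 \tag{1}
$$

and $\hat y_{j,-i}$ is the prediction of $y_i$ from $M_j$ fitted without case $i$.

Following Bernardo and Smith (1994), Clyde and Iversen (2013) treated (1) as an approximation to a posterior risk. Le and Clarke (2017) gave an asymptotic argument for this approximation, on which Yao et al. (2018) rely. Le and Clarke also replaced the usual sum to one constraint by a sum to $m$ constraint, allowed negative weights, and showed that orthogonalizing the predictors does not lower the unconstrained minimum of (1).

An asymptotic argument leaves two questions open. Is there a prior for which the stacking weights actually are the Bayes weights? If not, can the same predictors be weighted uniformly better under the same constraint?

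Earlier optimality results make other comparisons. Hansen (2007), Hansen and Racine (2012) and Zulj et al. (2024) compare estimated weights with oracle weights as $n\to\infty$. For nested models, Hansen (2014) gives conditions under which averaging dominates the largest model, and Chen et al. (2023) give conditions under which a form of stacking dominates selection by AIC or BIC. The closest work to ours concerns selection. Stone (1981) proved a natural selection rule admissible, and Kempthorne (1984) showed that every variable selection procedure is admissible for choosing among least squares fits. We know of no corresponding result for stacking, where the answer is quite different.

For example, consider $J$ simple regressions $Y=x_j\beta_j+\epsilon$, where the $x_j$ are linearly independent and have entries $\pm1$. If the weights sum to $0.9$, stacking is exactly Bayes. If they sum to $2$, it is inadmissible. If they sum to one, it is admissible for $J=2$, inadmissible for $J\ge4$, and admissible for $J=3$ if and only if the $x_j$ are orthogonal.

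We make three contributions: (1) we identify the sum to $m$ constraint with a prior, (2) we determine how admissibility depends on the constraint, and (3) we classify the model lists in the critical case $m=1$. The third is the main result.

Section 2 gives the exact Bayes interpretation and Section 3 treats the constraint. Section 4 gives the classification, whose algebraic part is in the Appendix. Section 5 works out an explicit improvement on stacking, and Section 6 discusses the scope of the results.

## 2. Matching the posterior risk exactly

Throughout, $Y\sim N(\mu,I_n)$ with $\mu\in\mathbb R^n$ arbitrary, so none of the models need be true. The set $W$ of permitted weights is $W_m=\{w:\sum_jw_j=m\}$ or $\mathbb R^J$. A *weighting rule* is a measurable $\delta$ with $\delta(y)\in\{\sum_jw_jP_jy:w\in W\}$. Its risk is $R(\mu,\delta)=E_\mu|\delta(Y)-\mu|^2$, which is equivalent to the squared error for a future response at a uniformly chosen design point. The words *Bayes* and *admissible* always refer to the weighting rules with the same models and the same $W$.

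Assume that all leverages are below one, and let $D_j$ be diagonal with entries $1/(1-(P_j)_{ii})$. The usual deletion formula gives

$$
CV(w)=\Big|\Big(1-\sum_jw_j\Big)y+\sum_jw_jD_j(I-P_j)y\Big|^2 .
$$

Call the list *balanced* if all leverages of all models have one value $h$. An example is any list of equally large sets of effects in a two-level factorial design. In a balanced list every $d_j$ equals $nh$, and for $w\in W_m$,

$$
CV(w)=\frac1{(1-h)^2}\Big|cy-\sum_jw_jP_jy\Big|^2,\qquad c=1+h(m-1). \tag{2}
$$

Let $V=\operatorname{span}\{P_j-P_k\}$ and let $\phi$ be the standard normal density. For a prior $\pi$, put $q=\pi*\phi$ and $\psi(y)=\log q(y)+|y|^2/2$. The function $\psi$ is smooth and convex, and $\nabla\psi$ is the posterior mean. Hence a rule with weights in $W_m$ minimizes the posterior risk if and only if

$$
By\cdot\delta(y)=By\cdot\nabla\psi(y)\quad\text{for all }B\in V\text{ and almost all }y. \tag{3}
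$$

**Theorem 2.1.** *For a balanced list, stacking over $W_m$ is Bayes for a proper prior if and only if $0\le c<1$, that is, $1-1/h\le m<1$. One such prior is*

$$
\mu\sim N(0,\tau I_n),\qquad \tau=\frac1{h(1-m)}-1 .
$$

*Proof.* Under this prior the posterior mean is $cy$. By (2), the posterior risk is an increasing affine function of $CV(w)$.

Conversely, stacking satisfies $By\cdot\delta(y)=c\,y'By$. So (3) gives $By\cdot\nabla\psi(y)=c\,y'By$, for all $y$ by continuity. Let $v$ be a unit eigenvector of some $B\in V$ with nonzero eigenvalue. Then $\frac{d}{ds}\psi(sv)=cs$. Convexity gives $c\ge0$, and $q(sv)\to0$ as $s\to\infty$ gives $c<1$. ∎

Thus choosing $m$ amounts to choosing the scale of a $g$-prior (Zellner, 1986) on the saturated model. Some agreement among the leverages is needed for this, as the next result shows. For two models, its assumption on the $D_j$ just says that the leverages differ at some design point. Write $M=M_1+\dots+M_J$.

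**Theorem 2.2.** *Assume that $M$ contains no coordinate vector, that $D_1,\dots,D_J$ are affinely independent, and that $P_1y,\dots,P_Jy$ are affinely independent for some $y$. If stacking over $W_m$ is Bayes, then its weights are almost everywhere constant.*

*Proof.* Almost every $r\in M^\perp$ has no zero coordinate, and then the $D_jr$ are affinely independent. So $\hat w$ is a rational function, homogeneous of degree zero and regular at such $r$. Replace $y$ by $ty$ in (3) and compare the terms of order $t^2$. This gives $By\cdot\delta(y)=By\cdot\nabla^2\psi(0)y$.

For almost every $u\in M$, these equations at $y=u+tr$ have a unique solution $w^*(u+tr)\in W_m$, and it is affine in $t$. It equals $\hat w(u+tr)$ for large $t$, so it tends to $\hat w(r)$ and must be constant in $t$. Therefore $w^*(u+tr)=w^*(u)=\hat w(r)$, which depends on neither $u$ nor $r$. ∎

## 3. Admissibility and the constraint on the weights

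We first reduce the problem. Let $U$ be a subspace of $V$, or of $\operatorname{span}\{P_j\}$ if $W=\mathbb R^J$, and let $\Pi_y$ be the orthogonal projection onto $Uy=\{By:B\in U\}$. Adding $g(y)\in Uy$ to a weighting rule $\delta$ gives another weighting rule. The loss changes exactly as it does when $g$ is added to $b(y)=\Pi_y\delta(y)$. So if $\delta$ is admissible, then $b$ is admissible among rules with values in $Uy$. If $b$ ignores the component of $y$ in the common null space of $U$, that component may be dropped.

Every stacking rule below is homogeneous of degree one, or is the sum of a term bounded by $C|y|$ and a term homogeneous of degree $-1$. Its risk is therefore finite for all $\mu$ or infinite for all $\mu$. In the second case it is inadmissible, so we assume the first.

The next lemma is the necessary condition of Stein (1955), adapted to an action space that depends on the data.

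**Lemma 3.1.** *Let $Z\sim N(\theta,I)$. If $b$ has finite risk and is admissible among rules with values in $Uz$, there are finitely supported measures $\pi_k$ with $\pi_k(\{0\})=1$ whose functions $q_k,\psi_k$ satisfy*

$$
\int|\Pi_z\nabla\psi_k(z)-b(z)|^2q_k(z)\,dz\to0. \tag{4}
$$

*In particular, since $q_k\ge\phi$,*

$$
Bz\cdot\nabla\psi_k(z)\to Bz\cdot b(z)\quad\text{locally in }L^1,\text{ for every }B\in U. \tag{5}
$$

*Proof.* The integral in (4) is the amount by which the integrated risk of $b$ exceeds that of the Bayes rule, and the Bayes rule is bounded. If the lemma fails, then for some $\varepsilon>0$ this amount is at least $\varepsilon\pi(\{0\})$ for every finitely supported $\pi$.

Fix a finite set $F\ni0$ and $\eta>0$. The vectors in $\mathbb R^F$ lying above the risk vector of some bounded rule form a convex set. The separating hyperplane theorem then gives a rule $a$ with

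$$
R(\theta,a)\le R(\theta,b)-\varepsilon 1\{\theta=0\}+\eta\quad\text{for all }\theta\in F .
$$

The set of such rules is convex and bounded in $L^2(\phi)$, and closed by Fatou's lemma, so it is weakly compact. As $F$ and $\eta$ vary, these sets have the finite intersection property. A rule in all of them dominates $b$. ∎

**Lemma 3.2.** *Let $B\ne0$ be symmetric and let $\psi_k$ be smooth convex functions on its range. If $Bz\cdot\nabla\psi_k\to c\,z'Bz-\beta$ locally in $L^1$, then $c\ge0$ and $\beta=0$.*

*Proof.* Write $B=\operatorname{diag}(\lambda_i)$ with all $\lambda_i\neq0$, and let the $\xi_i$ be independent and uniform on $[-1,1]$. Put $\Phi_k(s)=E\psi_k((s_i\xi_i)_i)-\psi_k(0)$. This is convex and even in each coordinate, hence nonnegative and nondecreasing in each $|s_i|$. Write $e^{t\lambda}$ for the vector $(e^{t\lambda_i})_i$. Integrating the hypothesis gives

$$
\Phi_k(\varepsilon e^{t\lambda})-\Phi_k(\varepsilon\mathbf 1)\to\frac{c\varepsilon^2}6\sum_i(e^{2t\lambda_i}-1)-\beta t. \tag{6}
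$$

Choose $T$ with every $\cosh(T\lambda_i)\ge2$. Then

$$
2\Phi_k(\varepsilon\mathbf 1)\le\Phi_k(2\varepsilon\mathbf 1)\le\tfrac12\{\Phi_k(\varepsilon e^{T\lambda})+\Phi_k(\varepsilon e^{-T\lambda})\}.
$$

Hence $0\le\limsup_k\Phi_k(\varepsilon\mathbf 1)\le c\varepsilon^2\sum_i\{\cosh(2T\lambda_i)-1\}/6$, so $c\ge0$. Now (6) with $t=\pm1$ gives $|\beta|=O(\varepsilon^2)$. ∎

**Theorem 3.1.** *Let the list be balanced.*

*(i) Stacking over $W_m$ is admissible if $1-1/h\le m<1$.*

*(ii) It is inadmissible if $m>1$ or $m<1-1/h$.*

*(iii) Unconstrained stacking is inadmissible if $M\ne\mathbb R^n$ and $P_1y,\dots,P_Jy$ are linearly independent for some $y$.*

*Proof.* (i) The rule is the unique Bayes rule in Theorem 2.1, and its Bayes risk is finite.

(ii) The case $c<0$ follows from Lemmas 3.1 and 3.2, with $U$ spanned by one $B\in V$. For $c>1$, take $B\in V$ of operator norm one and set

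$$
s=|By|^2,\quad t=y'By,\quad\varepsilon=c-1,\quad a=\frac1{2\varepsilon},\quad f=\frac t{a+s}.
$$

Since $\operatorname{tr}B=0$, Stein's identity shows that subtracting $\varepsilon fBy$ from the stacking rule changes its risk by

$$
E\{\varepsilon^2f^2s-2\varepsilon^2ft-2\varepsilon\,BY\cdot\nabla f\}.
$$

Using $|y'B^3y|\le s$, we get $(a+s)\,By\cdot\nabla f\ge2s-|t|\sqrt{s/a}\ge s-t^2/(4a)$. Also $f^2s\le t^2/(a+s)$. So the change is at most $-2\varepsilon E\{s/(a+s)\}<0$.

(iii) Put $\hat c=1+h(\sum_j\hat w_j-1)$ and $e=\hat cy-\delta(y)$. By (2), the normal equations are $e\cdot(P_jy-hy)=0$. They imply $|e|^2=(1-h)\,e\cdot y$, and hence

$$
P_1y\cdot\delta(y)=\hat c\,|P_1y|^2-\frac h{1-h}|e|^2 .
$$

Write $y=u+r$ with $u\in M$ and $r\perp M$, and let $m_0=1-1/h$. Comparison with $w=(m_0,0,\dots,0)$ gives $|\hat c||r|\le|e|\le|m_0||u|$. So, uniformly over $|u|\le1$ as $|r|\to\infty$, we have $\hat c\to0$, $\sum_j\hat w_j\to m_0$ and

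$$
|e|\ge|m_0|\operatorname{dist}(0,\operatorname{aff}\{P_ju\})-o(1).
$$

This distance is positive for almost every $u$. Thus $P_1y\cdot\delta(y)$ has a negative integral over $\{|u|\le1,\ t\le|r|\le t+1\}$ for large $t$. That set is invariant under the reflection $I-2P_1$. By monotonicity of the gradient, $P_1y\cdot\nabla\psi$ has a nonnegative integral over it for every convex $\psi$. So (5) cannot hold with $B=P_1$. ∎

The Mallows form of stacking replaces (1) by $|y-\sum_jw_jP_jy|^2+2\sum_jw_jd_j$; see Hansen (2007) and Chen et al. (2023). Whenever we use it, we assume that the minimum is attained for almost every $y$. No balance is needed.

**Theorem 3.2.** *Mallows stacking is inadmissible if $W=\mathbb R^J$, or if $W=W_m$ and the $d_j$ are not all equal.*

*Proof.* The normal equations are $By\cdot\delta(y)=y'By-\operatorname{tr}B$. In both cases some permitted direction $B$ has nonzero trace, and Lemmas 3.1 and 3.2 apply. ∎

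## 4. Which models can be stacked admissibly?

Two cases remain: balanced leave-one-out stacking with $m=1$, and Mallows stacking with equal dimensions and any $m$. In both, the rule is

$$
\delta_0(y)=\text{the point of }\Big\{\sum_jw_jP_jy:w\in W_m\Big\}\text{ nearest to }y,
$$

which is the formal Bayes rule for the flat prior.

Replace each model by the part of it orthogonal to $\bigcap_kM_k$. Identify the sum of these *reduced* models with $\mathbb R^p$, and let $Z$ and $\theta$ be the components of $Y$ and $\mu$ in it. The matrices in $V$ act only on $\mathbb R^p$, where they are traceless and have no common null vector. From now on $\Pi_z$ projects onto $Vz$.

**Theorem 4.1.** *Let the models have equal dimensions. Then $\delta_0$ is admissible if and only if the reduced models have one of the following forms.*

*(a) $p=2$, and they are lines.*

*(b) $p=4$, and $\mathbb R^4$ is the orthogonal sum of two planes, each with two distinguished lines. Every model is the sum of one distinguished line from each plane.*

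*(c) $p=3$, and they are three mutually orthogonal lines, or the three planes spanned by pairs of such lines.*

Two subspaces of equal dimension split, after their intersection is removed, into pairs of lines lying in mutually orthogonal planes. These are the planes of the principal angles (see Halmos, 1969). In particular, the spectrum of $P_j-P_k$ is symmetric about zero, and the theorem gives the following.

**Corollary 4.1.** *For two models of dimension $d$, the rule $\delta_0$ is admissible if and only if $d-\dim(M_1\cap M_2)\le2$. For simple regressions on linearly independent variables, it is admissible if and only if $J=2$, or $J=3$ and the variables are orthogonal.*

As in Brown (1971), the proof turns on an energy. Here it is

$$
\mathcal E(q)=\int\frac{|\Pi_z\nabla q(z)|^2}{q(z)}\,dz ,
$$

which is the integral in (4) for $b(z)=\Pi_zz$. Brown's energy contains the whole gradient. Ours sees only the directions $Vz$, so his recurrence criterion does not apply.

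### 4.1. The three forms are admissible

We use the method of Blyth (1951), with the Cauchy–Schwarz argument of Brown and Hwang (1982).

*Step 1: It is enough to find priors of small energy.* Suppose $\delta_0+g$, with $g(y)\in Vz$, has risk no larger than that of $\delta_0$. Take $\mu=\theta\in\mathbb R^p$. The risk difference is $\Delta(\theta,g)=E\{|g|^2+2g\cdot(Z-\theta)\}\le0$. Hence $E|g|^2\le4p$ and $\Delta(\theta,g/2)\le-E|g|^2/4$. Integrating against a finite prior $\pi$ and completing the square gives

$$
\tfrac14\int E_\theta|g|^2\,d\pi\le-\int\Delta(\theta,g/2)\,d\pi\le\mathcal E(\pi*\phi).
$$

So $g=0$ almost everywhere if we can find prior densities that equal one on the unit ball and whose energies tend to zero.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For a polynomial $S\ge1$ to be chosen, put

$$
\pi=F(S),\qquad F(s)=\chi\{k^{-1}\log\log(es)\}^4 .
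$$

The function $K(s)=(|F'|+s|F''|)^2/F$, taken as zero where $F=0$, is at most $C/\{ks\log(es)\}^2$ and vanishes for $\log(es)>e^{2k}$. In each case we will find $S$ and a weight $\omega$ such that

$$
\mathcal E(\pi*\phi)\le C\int K(S)\,\omega\,d\theta,\qquad\int_{S\le s}\omega\,d\theta\le Cs^2\log(es). \tag{7}
$$

Summing over the shells $2^{j-1}\le S<2^j$ then gives $\mathcal E\le Ck^{-2}\sum_{j\le Ce^{2k}}1/j\le C/k$, which tends to zero. We will use the Cauchy–Schwarz bound

$$
\mathcal E(\pi*\phi)\le\int\frac{F'(S)^2}{F(S)}\,E_\theta|\Pi_Z\nabla S(\theta)|^2\,d\theta. \tag{8}
$$

*Step 2: Forms (a) and (c).* For (a), take $S=\omega=1+|\theta|^2$. Then (7) follows from (8).

For (c), $V$ consists of the traceless diagonal matrices. So $f(z)=z_1z_2z_3$ satisfies $\Pi_z\nabla f(z)=0$, and

$$
E|\Pi_Z\nabla f(\theta)|^2\le E|\nabla f(\theta)-\nabla f(Z)|^2\le C(1+|\theta|^2).
$$

Take $S=1+|\theta|^4+f(\theta)^2$. Then (8) gives the first part of (7) with $\omega=S(1+|\theta|^2)$. Put $R=s^{1/4}$. For fixed $\theta_3$, the section of $\{S\le s\}$ lies in

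$$
\{|\theta_1|,|\theta_2|\le R,\ |\theta_1\theta_2|\le R^2/|\theta_3|\},
$$

which has area at most $4R^2\log(eR)/|\theta_3|$. Hence $\int_{S\le s}\theta_3^2\,d\theta\le CR^4\log(eR)$. By symmetry, the second part of (7) follows.

*Step 3: Form (b).* In suitable coordinates $V\subset\{\operatorname{diag}(s,-s,t,-t)\}$. Therefore $|\Pi_z\nabla q|^2$ is at most

$$
\frac{(z_1\partial_1q-z_2\partial_2q)^2}{z_1^2+z_2^2} \tag{9}
$$

plus the same expression in $z_3,z_4$. Take

$$
S=(1+\theta_1^2)(1+\theta_2^2)+(1+\theta_3^2)(1+\theta_4^2),\qquad\omega=1+|\theta|^2,
$$

and write $\rho=1+\theta_1^2+\theta_2^2$.

Where $z_1^2+z_2^2\le1$, bound (9) by $(\partial_1q)^2+(\partial_2q)^2$. The product $\{(\partial_1S)^2+(\partial_2S)^2\}P_\theta(Z_1^2+Z_2^2\le1)$ is bounded. So, as in (8), this region contributes at most $C\int K(S)\,d\theta$.

Elsewhere use the identity

$$
z_1\partial_1q-z_2\partial_2q=(A\pi)*\phi,\qquad A=\theta_1\partial_1-\theta_2\partial_2-\partial_1^2+\partial_2^2 .
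$$

Direct calculation gives $A\pi=4(\theta_1^2-\theta_2^2)F'-\{(\partial_1S)^2-(\partial_2S)^2\}F''$. Since $(\partial_iS)^2\le4S\rho$ for $i=1,2$, we have $(A\pi)^2/\pi\le CK(S)\rho^2$. Also $E_\theta\{1/\max(1,Z_1^2+Z_2^2)\}\le C/\rho$. By Cauchy–Schwarz this region contributes at most $C\int K(S)\rho\,d\theta$. This proves the first part of (7).

Finally, put $R=s^{1/2}$. The planar set $\{(1+\theta_1^2)(1+\theta_2^2)\le s\}$ has area at most $CR\log(eR)$, and the integral of $\rho$ over it is at most $CR^3$. The product of these bounds gives the second part of (7). ∎

### 4.2. Every other list is inadmissible

Let $\mathfrak g$ be the Lie algebra generated by $V$. Eigenvalues are counted with multiplicity.

**Theorem 4.2.** *The rule $\delta_0$ is inadmissible under any of the following conditions.*

*(I) Some $B\in V$ has three eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3>0$ with $\lambda_1<\lambda_2+\lambda_3$.*

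*(II) Some $B\in V$ has six eigenvalues $\pm\lambda_1,\pm\lambda_2,\pm\lambda_3$ with $\lambda_1\ge\lambda_2\ge\lambda_3>0$.*

*(III) Some $H\in\mathfrak g$ and $z_0\ne0$ satisfy $Hz_0=z_0$ and $\dim\{\ker(H-I)+\mathfrak gz_0\}\ge3$.*

The Appendix shows that a list satisfying none of these conditions has form (a), (b) or (c), which completes the proof of Theorem 4.1.

The proof adapts the idea of establishing transience by a flow to infinity (Lyons, 1983). Our random paths follow the permitted directions, but they may also make very small jumps, because a Gaussian convolution is smooth.

*Proof.* Suppose $\delta_0$ is admissible. By the reduction in Section 3 and Lemma 3.1, there are finite normal mixtures $q_k\ge\phi$ on $\mathbb R^p$ with $\mathcal E(q_k)\to0$. Fix a basis $B_1,\dots,B_\nu$ of $V$ with operator norms one, and write

$$
\langle z\rangle=1+|z|,\qquad\|f\|^2=\int f^2|z|^{-2}dz,\qquad D(u)=\sum_l\|B_lz\cdot\nabla u\|^2 .
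$$

Call $u$ *$L$-regular* if it is locally Lipschitz and $|\nabla u(z)|\le L\log(2+|z|)$ almost everywhere.

*Step 1: A regular function of small energy is nearly constant.* We show that there is $\kappa>0$, depending only on $V$, such that every $L$-regular $u$ with $D(u)\le\varepsilon\le1$ satisfies

$$
|u(z)-u(0)|\le C_L\langle z\rangle^2\varepsilon^\kappa. \tag{10}
$$

Let $B=\pm B_l$ and $t\ge0$. Let $\eta=\varepsilon^{1/(p+2)}$, and let $\xi$ be uniform on the unit ball. Since $e^{sB}$ preserves volume, $e^{sB}(z+\eta\xi)$ has density at most $C\eta^{-p}$. Differentiating in $s$ and using Cauchy–Schwarz gives

$$
E|u(e^{tB}(z+\eta\xi))-u(z+\eta\xi)|\le Cte^t\langle z\rangle\eta^{-p/2}\varepsilon^{1/2}=Cte^t\langle z\rangle\eta .
$$

By regularity, it follows that $|u(e^{tB}z)-u(z)|\le C_L\langle z\rangle e^{2t}\eta$.

Let $\bar z$ be $z$ with its components in the negative eigenspaces of $B$ deleted. Then $|e^{tB}(z-\bar z)|\le e^{-\lambda t}|z|$ for some $\lambda>0$ depending only on $B$. Passing from $z$ to $\bar z$ through $e^{tB}z$ and $e^{tB}\bar z$, we get

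$$
|u(z)-u(\bar z)|\le C_L\langle z\rangle^2\{e^{2t}\eta+(1+t)e^{-\lambda t}\}.
$$

With $e^{4t}=1/\eta$, the term in braces is at most a constant times a positive power of $\varepsilon$.

Doing this for $B_l$ and then $-B_l$ replaces $z$ by its projection onto $\ker B_l$. The product of these $\nu$ projections has norm below one, since the kernels meet only at zero. After $O(1+\log(1/\varepsilon))$ rounds we reach a point of norm at most $\varepsilon|z|$, and (10) follows.

*Step 2: The marginals yield regular functions.* Put $A=2/\kappa$ and let $z_k$ maximize $q_k(z)\langle z\rangle^{-A}$. Then $q_k(z_k)\ge\phi(0)\langle z_k\rangle^A$. Define

$$
u_k=\{1+\log(q_k/q_k(z_k))\}_+ ,
$$

which has compact support. Suppose $u_k(z)>0$, and let $v=\nabla\log q_k(z)$. Convexity of $\psi_k$ gives

$$
e^{-1}q_k(z_k)e^{|v|^2/2}\le q_k(z)e^{|v|^2/2}\le q_k(z+v)\le q_k(z_k)\langle z+v\rangle^A .
$$

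So $|v|^2/2\le1+A\log\langle z\rangle+A|v|$, and $u_k$ is $L$-regular with $L$ independent of $k$. Moreover,

$$
D(u_k)\le\frac{\nu e\,\mathcal E(q_k)}{q_k(z_k)}\le C\,\mathcal E(q_k)\langle z_k\rangle^{-A}.
$$

Since $u_k(z_k)=1$ and $A\kappa=2$, (10) at $z_k$ gives $u_k(0)\to1$. By (10) again, $u_k\to1$ uniformly on compact sets.

*Step 3: We may control every direction in $\mathfrak g$.* Let $G$ be the connected matrix Lie group with Lie algebra $\mathfrak g$. By the theorem of Chow (1939), the elements of a compact subset of $G$ are products of a bounded number of factors $e^{tB_l}$ with $|t|\le1$. Composition with each factor is a bounded operator for $\|\cdot\|$, and $\|u\circ e^{tB_l}-u\|\le CD(u)^{1/2}$. Telescoping gives $\|u\circ\gamma-u\|\le CD(u)^{1/2}$, uniformly for $\gamma$ in a compact set.

Replace $u_k(z)$ by $\int u_k(\gamma z)f(\gamma)\,d\gamma$, where $f$ is a smooth, compactly supported probability density for right Haar measure. For $X\in\mathfrak g$, the derivative of the new function along $Xz$ is

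$$
\int\{u_k(\gamma z)-u_k(z)\}f_X(\gamma)\,d\gamma,\qquad f_X(\gamma)=\tfrac d{dt}f(\gamma e^{-tX})\big|_{t=0},
$$

because $\int f_X=0$. The new $u_k$ therefore satisfy $\|Xz\cdot\nabla u_k\|\to0$ for every $X\in\mathfrak g$. They are still compactly supported and uniformly regular, and they still tend to one uniformly on compact sets.

*Step 4: The $u_k$ change little along a well spread random path.* Let $R\ge2$, and let $Z_t=e^{tH}Z_0$ for $0\le t\le T\le C\log R$. Here $Z_0$ and $H\in\mathfrak g$ are random, and $H$ has norm at most $C$. Suppose that for some $\alpha>0$ and nonrandom $r_t\in[1,CR^C]$,

$$
|Z_t|\le r_t,\qquad\sup_xP(|Z_t-x|\le1)\le Cr_t^{-2}R^{-\alpha}. \tag{11}
$$

We claim that, with $C'$ and $\beta>0$ independent of $k$ and $R$,

$$
E|u_k(Z_T)-u_k(Z_0)|\le C'R^{-\beta}. \tag{12}
$$

Let $\xi$ be independent and uniform on the unit ball, let $\eta=R^{-\alpha/(p+2)}$, and put $\tilde Z_t=Z_t+\eta\xi$. Then $|\tilde Z_t|\le2r_t$, and $\tilde Z_t$ has density at most $C\eta^{-p}r_t^{-2}R^{-\alpha}=C\eta^2r_t^{-2}$. Expanding $H$ in a basis of $\mathfrak g$ and using Step 3 gives $E|H\tilde Z_t\cdot\nabla u_k(\tilde Z_t)|^2\le C\eta^2$. Now

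$$
\tfrac d{dt}u_k(\tilde Z_t)=(H\tilde Z_t-\eta H\xi)\cdot\nabla u_k(\tilde Z_t),
$$

and $|\nabla u_k|\le C\log R$ in the region visited. So the left side of (12) is at most $C\eta\log^2R$, which proves the claim.

*Step 5: A chain of such paths to infinity gives a contradiction.* We will construct bounded random points $\zeta_1,\zeta_2,\dots$, with $|\zeta_i|\to\infty$ uniformly, such that

$$
\sum_i\sup_kE|u_k(\zeta_{i+1})-u_k(\zeta_i)|<\infty. \tag{13}
$$

Each $u_k$ has compact support. So (13) gives an $i$ with $Eu_k(\zeta_i)\le1/2$ for every $k$, contradicting $u_k\to1$.

Under (I), let $e_1,e_2,e_3$ be corresponding orthonormal eigenvectors, and let the $\xi_l$ be independent and uniform on $[1,2]$. Take $\zeta_i=e^{iB}\sum_l\xi_le_l$. The path from $\zeta_i$ to $\zeta_{i+1}$ satisfies (11) with $R=e^i$, $r_t=CR^{\lambda_1}$ and $\alpha=\lambda_2+\lambda_3-\lambda_1$.

Under (III), the map $(X,v)\mapsto e^Xv$ on $\mathfrak g\times\ker(H-I)$ has rank at least three at $(0,z_0)$. It is therefore bi-Lipschitz and nonzero on some small three-dimensional cube. Choose $(X,v)$ uniformly on this cube and put $\zeta=e^Xv$. The element $e^XHe^{-X}$ of $\mathfrak g$ fixes $\zeta$, so its flow carries $\zeta_i=e^i\zeta$ to $\zeta_{i+1}$ in unit time. Now (11) holds with $R=e^i$, $r_t=CR$ and $\alpha=1$.

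In both cases (12) gives (13).

*Step 6: The chain under (II).* A direct path may fail (11), because its fastest coordinate may outrun the others. Instead we flow backward until the two fast coordinates are tiny, reset them by a tiny jump, and flow forward for slightly longer.

Let $e_l^\pm$ be orthonormal eigenvectors for $\pm\lambda_l$, and let the $\xi_l^\pm$ be independent and uniform on $[1,2]$. Put $\zeta(R)=R\sum_l\xi_l^+e_l^+$. For a small $a>0$ and $b\in\{0,a\}$, set $s_b=1/\lambda_2+a+b/\lambda_3$. For $0\le s\le s_b$, define

$$
x_l^+(s)=1+b-\lambda_ls,\qquad x_l^-(s)=\sigma_l-\lambda_l(s_b-s),\qquad(\sigma_1,\sigma_2,\sigma_3)=(1,1,\lambda_3/\lambda_2),
$$

and

$$
Z^b(s)=\sum_{l,\pm}R^{x_l^\pm(s)}\xi_l^\pm e_l^\pm=e^{-s(\log R)B}Z^b(0).
$$

A unit ball contains $Z^b(s)$ with probability at most $CR^{-\sum(x_l^\pm)_+}$. So (11) holds provided that

$$
\sum_{l,\pm}(x_l^\pm)_+-2\max_{l,\pm}(x_l^\pm)_+\ge\alpha>0\quad\text{on }[0,s_b]. \tag{14}
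$$

First take $a=b=0$. For $l=2,3$, the exponents $x_l^+$ and $x_l^-$ are nonnegative and sum to one, so the sum in (14) is at least two. For $0<s<1/\lambda_2$, every exponent is below one. At either endpoint, the maximum is one and the sum is at least three. So (14) holds by compactness, and by continuity it still holds for small $a>0$ and both values of $b$.

Fix such an $a$. At $s=0$ every $x_l^-$ is at most $-\lambda_3a$, so

$$
|Z^b(0)-\zeta(R^{1+b})|\le CR^{-\lambda_3a}.
$$

At $s=s_b$, the exponents $x_3^+,x_1^-,x_2^-,x_3^-$ do not depend on $b$, while $x_1^+,x_2^+\le-\lambda_2a$. Hence

$$
|Z^0(s_0)-Z^a(s_a)|\le CR^{-\lambda_2a}.
$$

Apply (12) to the two paths and regularity to the three jumps. For some $\beta'>0$ we obtain

$$
\sup_kE|u_k(\zeta(R^{1+a}))-u_k(\zeta(R))|\le CR^{-\beta'} .
$$

Taking $\zeta_i=\zeta(2^{(1+a)^i})$ gives (13). ∎

## 5. A worked example

Theorem 4.2 does not exhibit a better rule, but in the simplest case one can be written down. Take two orthogonal balanced models of dimension $d\ge3$, and let $s_j=|P_jy|^2$. With the sum to one constraint, stacking gives $\hat w_1=s_1/(s_1+s_2)$. Consider instead

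$$
w_1=\frac{s_1}{s_1+s_2}-\varepsilon f,\qquad w_2=1-w_1,\qquad f=\frac{e^{-5s_2/2}}{1+s_1},\qquad\varepsilon=\frac{5d}6-2>0 .
$$

By Stein's identity, the risk changes by

$$
E\Big\{\varepsilon^2f^2(s_1+s_2)-2\varepsilon f\Big(5s_2-\frac{2s_1}{1+s_1}\Big)\Big\}.
$$

Tilting by $e^{-5s_2/2}$ gives each of the $d$ coordinates of $P_2Y$ variance $1/6$, so $E(fs_2)\ge(d/6)Ef$. Also $f(s_1+s_2)\le1$. The change is therefore at most $-\varepsilon^2E_\mu f$, which is negative for every $\mu$.

The usual way to find a Stein improvement is to make the unbiased estimate of the risk difference nonpositive everywhere. That cannot work here. With $B=P_1-P_2$, adding $f(y)By$ for a $C^1$ function $f$ gives the estimate $2By\cdot\nabla f+f^2|By|^2$. Suppose this is nonpositive. Then $f$ is nonincreasing along each curve $e^{tB}y$, and $(1/f)'\ge|Be^{tB}y|^2/2$ wherever $f\ne0$. For almost every $y$, the right side is bounded away from zero on $t\in\mathbb R$. A nonzero $f$ would then blow up in finite time in one direction, so $f\equiv0$. Brown (1988) discusses other improvements that unbiased risk estimates cannot detect.

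## 6. Discussion

For balanced lists, the constraint on the weights determines whether stacking has an exact Bayes interpretation. As $m$ increases to one, the corresponding prior becomes flat, and beyond one stacking is inadmissible. At $m=1$ it is admissible only for the three forms in Theorem 4.1. Orthogonality, which has no effect on the minimum of the unconstrained criterion, can decide admissibility.

The results have limits. They concern least squares predictors with normal errors, and they compare rules under one constraint at a time. The inadmissibility results take the variance as known. The admissibility results also hold when it is unknown, since those rules do not use it. For the Mallows criterion, Theorems 3.2 and 4.1 cover every design, but for leave-one-out stacking of unbalanced lists we have proved only Theorem 2.2. Like Le and Clarke, we allow negative weights, and we make no claim about nonnegative ones. Finally, the improvements need not be large. Their existence shows that asymptotic agreement with a posterior risk does not imply the most basic finite-sample property of a Bayes rule.

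## Appendix

### Completion of the proof of Theorem 4.1

Assume that (I), (II) and (III) all fail, and work with the reduced models in $\mathbb R^p$.

*Case 1: The matrices in $V$ commute.* Choose an orthonormal basis that makes them diagonal. The off-diagonal entries of $P_j$ then do not depend on $j$. From $P_j^2=P_j$, neither do

$$
(P_j)_{aa}-(P_j)_{aa}^2\qquad\text{and}\qquad(P_j)_{ab}\{(P_j)_{aa}+(P_j)_{bb}\},\quad a\ne b. \tag{15}
$$

So each diagonal entry takes at most two values as $j$ varies. It takes exactly two, since $V$ has no common null vector.

If $\dim V\ge3$, some $B\in V$ has three diagonal entries equal to one, and (I) holds. If $\dim V=1$, the two-value property forces $J=2$. Failure of (II) then gives $p\le4$, and the principal angles give (a) or (b).

Now let $\dim V=2$, with $P_1,P_2,P_3$ affinely independent. At each coordinate, exactly one of these three has a diagonal entry different from the other two. Call its index the *type* of the coordinate. Let $\Lambda_j$ be the multiset, over the coordinates of type $j$, of the entry of $P_j$ minus the common entry of the other two. At least two of the $\Lambda_j$ are nonempty. By (15), every model's projection is block diagonal by type. If $v_1+v_2+v_3=0$, then $\sum v_jP_j$ has spectrum $v_1\Lambda_1\cup v_2\Lambda_2\cup v_3\Lambda_3$.

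Suppose $\Lambda_j$ had two members of the same sign. We could choose $v_j$ to make both positive, and another $v_k$ to make a third eigenvalue equal to the larger. This would give (I). So each $\Lambda_j$ has at most one member of each sign. Also $\Lambda_j\cup(-\Lambda_k)$ is symmetric about zero, being the nonzero spectrum of $P_j-P_k$. Up to order, the sizes are therefore $(1,1,1)$, $(2,2,0)$ or $(2,2,2)$.

For $(1,1,1)$, all the projections are diagonal and the three $\Lambda_j$ are equal. This is (c).

For $(2,2,0)$, the two nonempty $\Lambda_j$ are symmetric, so $V$ is one-dimensional and traceless on each of the two blocks. In each block the models therefore give exactly two projections, of equal trace and hence of rank one. This is (b).

For $(2,2,2)$, write $\Lambda_j=\{a_j,-b_j\}$ with $a_j,b_j>0$, and let $B=P_1+P_2-2P_3$. Symmetry implies that either $a_j=b_j$ for all $j$, or every $\Lambda_j$ equals one set $\{a,-b\}$ with $a\ne b$. In the first case $B$ satisfies (II). In the second, $B$ has eigenvalues $a,a,2b$ and $-B$ has eigenvalues $b,b,2a$, and one of these triples satisfies (I). So these sizes cannot occur.

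*Case 2: The matrices in $V$ do not all commute.* We show that $p=2$, which gives (a).

The algebra $\mathfrak g$ is closed under transposition. Let $\mathfrak p\supset V$ be its space of symmetric elements, and let $\mathfrak a$ be a maximal commutative subspace of $\mathfrak p$. The maps $[A,\cdot]$, $A\in\mathfrak a$, commute and are self-adjoint for the trace inner product. A joint eigenvector $X\in\mathfrak g$, with $[A,X]=\alpha(A)X$ and $\alpha\ne0$, is called a root vector. The space $\mathfrak p$ is spanned by $\mathfrak a$ and the matrices $X+X'$, so a root vector $X$ exists.

For any root vector, $H=[X,X']$ lies in $\mathfrak a$ and satisfies $\operatorname{tr}(AH)=\alpha(A)\operatorname{tr}(XX')$ for $A\in\mathfrak a$. Hence $H\ne0$ and $\alpha(H)>0$.

A joint eigenvector of $\mathfrak a$ in $\mathbb R^p$ is called a weight vector. Choose one, $v$, whose weight $\lambda$ gives the largest eigenvalue $\lambda(H)>0$ of $H$. Then $Xv=0$. The vector $w=X'v$ has weight $\lambda-\alpha$ and satisfies $Xw=\lambda(H)v\ne0$. Failure of (III) gives $\mathfrak gv=\operatorname{span}(v,w)$.

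If another weight vector has weight linearly independent of $\lambda$, some element of $\mathfrak a$ fixes both it and $v$. Failure of (III) then gives:

$$
\text{every weight vector with weight independent of }\lambda\text{ is a multiple of }w. \tag{16}
$$

Suppose first that $\alpha$ and $\lambda$ are independent. The same arguments apply with $v$ and $w$ interchanged, so $\operatorname{span}(v,w)$ is $\mathfrak g$-invariant, as is its orthogonal complement. Every weight on the complement is a multiple of both $\lambda$ and $\lambda-\alpha$, and so is zero. Root vectors shift weights, so they vanish on the complement, and hence so does $V$. The complement is therefore zero, and $p=2$.

Suppose instead that $\alpha$ is a multiple of $\lambda$. By (16), so is every weight, and hence $\mathfrak a=\mathbb RH$. Let $F$ be a root vector whose root is negative at $H$. Then $F'v=0$ and $[F',F]$ is a nonzero multiple of $H$, so $Fv\ne0$. Since $Fv\in\operatorname{span}(v,w)$, it is a multiple of $w$, and the root of $F$ is $-\alpha$. Some $F-tX'$ then kills $v$, so it must be zero.

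It follows that $V=\mathfrak p=\operatorname{span}(H,X+X')$ and $\mathfrak g\cong\mathfrak{sl}_2(\mathbb R)$. The space $\mathbb R^p$ is an orthogonal sum of nontrivial irreducible representations. On one of dimension $k+1$, the eigenvalues of $H$, suitably scaled, are $k,k-2,\dots,-k$, and $X$ and $X'$ move between adjacent eigenspaces.

If $k\ge3$, an eigenvector $z$ for $k-2$ has $\dim\mathfrak gz=3$, which gives (III). If two summands have the same dimension, their two top eigenvectors and the image of one of them under $X'$ again give (III). So $\mathbb R^p$ is $\mathbb R^2$, $\mathbb R^3$ or $\mathbb R^2\oplus\mathbb R^3$.

It remains to exclude a three-dimensional summand. In suitable orthonormal coordinates $(x,t)\in\mathbb R^2\times\mathbb R$, the elements of $V$ act on it by

$$
(x,t)\mapsto(ta,\ a\cdot x),\qquad a\in\mathbb R^2 .
$$

Nonzero elements of $V$ are invertible on a two-dimensional summand. So if $P_1,P_2,P_3$ are affinely independent, the kernels of their three differences are distinct lines in the plane $\{t=0\}$. Both $P_j$ and $P_k$ preserve $\ker(P_j-P_k)$, because $P_jz=P_kz$ implies $P_jz\in M_j\cap M_k$. Thus $P_1$ and $P_2$ each preserve two of these lines, and hence the plane. Then $P_1-P_2$ preserves the plane, which the displayed action rules out. Therefore $p=2$. ∎
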